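\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\rem}{\operatorname{rem}}
\renewcommand{\Re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Super-exponentially tight semidefinite enclosures for\\
sampled-data linear fractional-order systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear state constraint on a Caputo linear system of order
$\alpha\in(0,1]$ with a zero-order hold is semi-infinite on every sampling
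interval. Sopasakis replaced it by $O(q)$ linear inequalities with
conservatism $O(q^{-\min\{1,2\alpha\}})$. We show that a $q\times q$ linear
matrix inequality with auxiliary variables can enforce it with conservatism
$O(\exp(-cq^4))$. This holds for every $\alpha$, every system and every
fixed sampling interval. The constants depend on these data and are not
explicit. For a fixed horizon and under a Slater condition, the feasible
sets converge at the same rate on bounded sets. The proof uses only that
the trajectory is an analytic function of the local time $\tau$ plus an
analytic function of $\tau^\alpha$, and we prove that the exponent $4$ is
optimal in the worst case over this class of curves. We also show that, for
the fractional integrator with $\alpha<1$, no formulation with $q$ linear
inequalities has conservatism $o(4^{-q})$.
\end{abstract}

\noindent\textbf{Keywords:} Sampled-data optimal control, Fractional-order
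systems, Sums of squares, Semidefinite lifts

\section{Introduction}

\subsection{Motivation \& background}

Fractional-order models describe plants whose response depends on their
whole past \cite{Monje}. When such a plant is driven through a zero-order
hold, the input has finitely many degrees of freedom, but the state must
satisfy its constraints at every time. A numerical method has to replace
this continuum of constraints by finitely many stronger ones. The question
is how much is lost for a formulation of a given size.

For integer-order systems, bounds on Bernstein coefficients are a common
way to do this \cite{Allamaa,Vila}. Papp \cite{Papp} instead interpolates a
semi-infinite constraint by a polynomial of degree $q$ and imposes it by
sums of squares. For analytic data, this gives an error $\exp(-cq)$ with
matrices of order $O(q)$. Fractional trajectories are not analytic at the
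sampling instants. At such singularities, double-exponential changes of
variable give approximation errors of the form $\exp(-cq/\ln q)$
\cite{Adcock}.

The closest work to ours is that of Sopasakis \cite{Sop}, who splits the
inter-sample trajectory into a smooth and a nonsmooth part and encloses
each in polytopes on $N_s$ subintervals. The resulting gap is
$O(N_s^{-\min\{1,2\alpha\}})$ on each fixed sampling interval
\cite[Thm.~1]{Sop}. Under a Slater condition the feasible sets converge
\cite[Thm.~2]{Sop}. The later safety certificates of Zhang et
al.~\cite{Zhang} concern stochastic fractional systems in discrete time.

Auxiliary variables can make a formulation much smaller. Ben-Tal and
Nemirovski \cite{BTN} approximate a disc to accuracy $\epsilon$ with
$O(\ln(1/\epsilon))$ linear inequalities, and Bogomolov et
al.~\cite{BFMP} give formulations of polylogarithmic size for equally
spaced cyclic polytopes of fixed dimension. Fawzi et al.~\cite{FSPlog}
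approximate the logarithm with matrices of order
$O(\ln^{1/2}(1/\epsilon))$, using its functional equation.

In this paper we show that matrices of order $O(\ln^{1/4}(1/\epsilon))$
suffice for the state constraints of any linear fractional-order system on
a fixed sampling interval. That is, order $q$ gives a gap
$O(\exp(-cq^4))$ (Theorem~\ref{thm:gap}). We are not aware of such a rate
even for $\alpha=1$. The exponent cannot be improved on the basis of the
regularity of the trajectory alone (Theorem~\ref{thm:lower}). Our
constraints are semidefinite, whereas those of \cite{Sop} are polyhedral.
Proposition~\ref{prop:lp} shows that this change is necessary for a
super-exponential rate.

Our approach is to bound the slack of a constraint from below by
polynomials of fixed degree. We then certify the small remainders by sparse
vector-valued sums of squares. Several ingredients are borrowed. The
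splitting of the trajectory is from \cite{Sop}. Long polynomials are cut
into blocks as in the evaluation scheme of Paterson and Stockmeyer
\cite{PS}. Sparse sums of squares built by halving frequencies appear in
\cite{FSPsparse}. Arranging a vector as a square matrix is a known way to
represent its Euclidean norm compactly; see \cite{LiShu} on the
semidefinite complexity of the ball. Separating a few integers by a small
modulus is a hashing device \cite{FKS}. Our lower bound is a counting
argument in the manner of Warren \cite{Warren}. The exponent $1/4$ also
arises from a parameter count for generic polytopes \cite{GRT}.

\subsection{Notation and preliminaries}

For a function on $[0,1]$, $\|f\|$ is the supremum norm, and inequalities
are pointwise. \emph{Analytic} means real analytic on a neighborhood of
$[0,1]$. A function is \emph{$\alpha$-analytic} if it equals
$g_1(\tau)+g_2(\tau^\alpha)$ with $g_1,g_2$ analytic. We write
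$\mathcal P_k$ for the set of monic polynomials of degree $k$ with all
roots in $[0,1]$. These satisfy $\|p\|\le1$. For a vector or a polynomial,
$\|\cdot\|_1$ is the sum of the absolute values of the coefficients.
Positive constants $c,C$ may change from line to line. They never depend on
the size of the formulation or on the decision variables.

A cone $\K$ in a finite-dimensional space has \emph{order at most $q$} if
\[
 \K=\{y:\ (y,X)\in\mathcal L\text{ for some real symmetric }
 q\times q\text{ matrix }X\succeq0\}
\]
for a linear subspace $\mathcal L$. Linear equations and free auxiliary
variables can be absorbed in $\mathcal L$, and a linear inequality has
order one. Orders add under intersections and Minkowski sums. They do not
increase under linear images and preimages.

We use three published results.
\begin{enumerate}
\item[(F1)] (Fej\'er--Riesz.) A nonnegative cosine polynomial of degree $k$
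equals $|U(e^{\mathrm i\theta})|^2$ for a real polynomial $U$ of degree
$k$. Hence the cone of polynomials of degree at most $k$ that are
nonnegative on $[0,1]$ has order at most $k+1$.
\item[(F2)] The real field with restricted analytic functions and all real
powers is o-minimal and polynomially bounded \cite{Miller,DM}. In
particular, the sets in a definable family have a bounded number of
connected components, and a definable function of one variable is $O(t^k)$
as $t\to\infty$ for some $k$.
\item[(F3)] The set where a real polynomial of degree at most $D\ge1$ in
$k$ variables is nonzero has at most $(CD)^k$ connected components, with
$C$ absolute \cite{Warren}.
\end{enumerate}

\section{Fractional-order Systems}

Consider the Caputo system
\[
 \mathrm D^\alpha x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0,\qquad 0<\alpha\le1,
\]
with $u(t)=u_j$ on $[jh,(j+1)h)$. Put $z_l=(x_0,u_0,\dots,u_l)$,
$\Delta u_0=u_0$ and $\Delta u_j=u_j-u_{j-1}$. Let
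$E_{\alpha,\beta}(z)=\sum_{j\ge0}z^j/\Gamma(\alpha j+\beta)$ and
$G(\rho)=\rho E_{\alpha,\alpha+1}(A\rho)$. By \cite[Prop.~1]{Sop}, for
$t\in[lh,(l+1)h]$,
\begin{equation}\label{eq:solution}
 x(t)=E_{\alpha,1}(At^\alpha)x_0+\sum_{j=0}^{l}G((t-jh)^\alpha)B\Delta u_j .
\end{equation}
The following is the splitting of \cite[Sec.~3.2]{Sop}.

\begin{proposition}\label{prop:split}
For every $l\ge0$ and every row vector $H_i$ there is a map $\psi_{l,i}$
with $\alpha$-analytic components such that
$H_ix((l+\tau)h)=\psi_{l,i}(\tau)^\top z_l$ for $\tau\in[0,1]$.
\end{proposition}

\begin{proof}
The functions $E_{\alpha,1}$ and $G$ are entire. For $l=0$, the right-hand
side of \eqref{eq:solution} is therefore entire in $\tau^\alpha$. For
$l\ge1$ this is true of the term $j=l$, and the other terms are holomorphic
on $\Re\tau>-1$.
\end{proof}

The optimal control problem is to minimize a cost
$J_N(x_0,u_0,\dots,u_{N-1})$ subject to $u_j\in\mathcal U$, with
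$\mathcal U$ closed and convex, and to $Hx(t)\le b$ for all $t\in[0,Nh]$.
For a curve $\psi$ define
\[
 M(y)=\max_{0\le\tau\le1}\psi(\tau)^\top y .
\]
The state constraints read $M_{l,i}(z_l)\le b_i$, where $M_{l,i}$
corresponds to $\psi_{l,i}$.

An \emph{enclosure} of $\psi$ is a cone $\K$ of pairs $(y,\beta)$, all of
which satisfy $M(y)\le\beta$. Thus $(z_l,b_i)\in\K$ is a safe substitute
for the state constraint. As in \cite{Sop}, its conservatism is measured by
\[
 \gap_{\K}(y)=\inf\{\beta:(y,\beta)\in\K\}-M(y)\ \ge0 .
\]
For a fixed Bernstein degree and polyhedral norms, the construction of
\cite{Sop} is an enclosure of order $O(N_s)$.

\section{Constraint handling}

\subsection{One-sided polynomial bounds}

An active constraint has a slack that vanishes somewhere, so a uniformly
small error can destroy its nonnegativity. The next two lemmas identify
errors that can be tolerated, and show that a fixed degree is enough to
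achieve them.

\begin{lemma}[Polynomial minorants]\label{lem:minorant}
Let $\mathcal V$ be a finite-dimensional space of $\alpha$-analytic
functions. There are $n_0\ge1$ and $c_0>0$ such that every nonnegative
$f\in\mathcal V$ satisfies $f\ge c_0\|f\|p^2$ for some
$p\in\mathcal P_{n_0}$.
\end{lemma}

\begin{proof}
We may assume $\mathcal V\ne\{0\}$. The functions in $\mathcal V$ form a
definable family and are analytic on $(0,1)$. Apply (F2) to the zero sets
of their derivatives. This gives an integer $k$ such that, for every
$f\in\mathcal V$, there are points $0=t_1\le\dots\le t_k=1$ between which
$f$ is monotone.

For $0<\ell\le1$, let $m(\ell)$ be the minimum of $\max_I|f|$ over all
$f\in\mathcal V$ with $\|f\|=1$ and all closed intervals $I\subseteq[0,1]$
of length $\ell$. It is positive by compactness and analyticity. It is also
nondecreasing and definable. By (F2), applied to $1/m(1/t)$, we have
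$m(\ell)\ge c_0\ell^{2k'}$ for some $c_0>0$ and some integer $k'\ge1$.

If $f\ge0$, then $f(\tau)$ is the maximum of $|f|$ between $\tau$ and one
of the two neighboring points $t_j$. Hence
\[
 f(\tau)\ge c_0\|f\|\min_j|\tau-t_j|^{2k'}
 \ge c_0\|f\|\prod_{j=1}^k(\tau-t_j)^{2k'}.\qedhere
\]
\end{proof}

\begin{lemma}[One-sided approximation]\label{lem:onesided}
Let $\mathcal W$ be a finite-dimensional space of analytic functions, let
$k\ge1$ and let $\eta>0$. There is $k'$ such that, for all
$g\in\mathcal W$ and $p\in\mathcal P_k$, some polynomial $\pi$ of degree at
most $k'$ satisfies $0\le g-\pi\le\eta\|g\|p^2$.
\end{lemma}

\begin{proof}
Write $g=r+p^2u$, where $r$ is the Hermite interpolant of $g$ at the $2k$
roots of $p^2$. Then $u(\tau)$ is the divided difference of $g$ at these
roots and $\tau$. Therefore $\|u''\|\le\|g^{(2k+2)}\|\le C\|g\|$, uniformly
in $p$. The Bernstein polynomial $\tilde u$ of degree $j$ of $u$ satisfies
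$\|u-\tilde u\|\le\|u''\|/(8j)$; see the proof of \cite[Lem.~1]{Sop}.
Choose $j\ge C/(4\eta)$ and take $\pi=r+p^2(\tilde u-\eta\|g\|/2)$.
\end{proof}

\subsection{Enclosures of analytic functions}

The following proposition is the source of the exponent $4$.

\begin{proposition}\label{prop:analytic}
Let $\mathcal W$ be a finite-dimensional space of analytic functions. There
are $\gamma,C>0$ such that, for every sufficiently large integer $K$, there
is a cone $\mathcal A_K\subseteq\mathcal W\times\R$ of order at most $CK$
with the following properties.
\begin{enumerate}
\item[(i)] If $(g,\omega)\in\mathcal A_K$, then $g+\omega\ge0$.
\item[(ii)] If $g\ge0$ and $\omega\ge Ce^{-\gamma K^4}\|g\|$, then
$(g,\omega)\in\mathcal A_K$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a basis of $\mathcal W$, and let $|g|_*$ be the $1$-norm of the
coordinates of $g$. Take $n_0$ from Lemma~\ref{lem:minorant} and put
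$\nu=2n_0$. Substitute $\tau=(1+\cos\theta)/2$, and write
$z=e^{\mathrm i\theta}$ and $T_k=\cos k\theta=\Re z^k$ for $k\in\Z$. By
analyticity there is $\gamma>0$ such that
\[
 g=\sum_{k\ge0}g_kT_k,\qquad |g_k|\le Ce^{-\gamma k}|g|_* .
\]
Let $g^{[K]}$ be the sum over $k<K^4+K^2$. Then
$\|g-g^{[K]}\|\le\epsilon_K|g|_*$ with $\epsilon_K=Ce^{-\gamma K^4}$.

\emph{Step 1: the cone.} Let $U_1,\dots,U_s$ be real Laurent polynomials in
$z$, or vectors of them of a common length. The sums of squared Euclidean
norms of elements of their real span are the functions
$\sum_{j,k}X_{jk}\Re\langle U_j,U_k\rangle$ with $X\succeq0$. They form a
cone of nonnegative cosine polynomials, of order at most $s$. We call it
the \emph{square cone} of the list.

Define two sets of frequencies,
\[
 \Lambda=\{jK^a:\ 0\le j\le K,\ 0\le a\le3\},\qquad
 \Lambda'=\{j,\ jK^2:\ 0\le j\le K^2\},
\]
where $j,a$ are integers. Our first list consists of the monomials $z^k$
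for which $k$ or $-k$ is within distance $\nu$ of $\Lambda$, together with
$1,z,\dots,z^{n_1}$. The constant $n_1\ge2\nu+1$ will be fixed in Step~5.
This list has $O(K)$ elements.

There is one further list for each basis function $g$ and each sign. Put
$\eta=e^{-\gamma K^2/2}$ and, for $j=1,\dots,K^2$,
\begin{equation}\label{eq:Z}
 Y_j=\sum_{i=0}^{K^2-1}g_{jK^2+i}\,z^i,\qquad
 Z_j=\eta^{-1}Y_j\pm\eta z^{-jK^2}.
\end{equation}
Note that $\|Z_j\|_1\le C\eta$. Arrange the $Z_j$ in a $K\times K$ matrix.
The list consists of its $K$ columns and of the $\nu K$ vectors
$z^i\mathbf e_j$, where $0\le i<\nu$ and $\mathbf e_j$ is a coordinate
vector of $\R^K$. Summing over columns shows that its square cone contains
\begin{equation}\label{eq:vector}
 \sum_{j=1}^{K^2}|Z_j-r_j|^2
 \quad\text{for all real polynomials $r_j$ of degree less than $\nu$.}
\end{equation}

Let $\mathcal C_K$ be the Minkowski sum of all these square cones, and let
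\[
 \mathcal A_K=\{(g,\omega):\
 g^{[K]}+\omega-\epsilon_K\lambda\in\mathcal C_K
 \text{ for some }\lambda\ge|g|_*\}.
\]
This cone has order $O(K)$ and satisfies (i). Since $\mathcal C_K$ contains
the nonnegative constants, (ii) will follow if we prove
$g^{[K]}+\epsilon_K\in\mathcal C_K$ whenever $g\ge0$ and $|g|_*=1$. Fix
such a $g$. By Lemma~\ref{lem:minorant}, $g\ge c_1p^2$ for some
$p\in\mathcal P_{n_0}$, where $c_1>0$ does not depend on $g$.

\emph{Step 2: division by $p$.} The function $(4z)^{n_0}p$ is a monic real
polynomial in $z$ of degree $\nu$, with all roots on the unit circle. So
every real Laurent polynomial $U$ has a unique remainder $\rem U$ modulo
$p$ that is a real polynomial of degree less than $\nu$. If the exponents
of $U$ lie in $[-k,k]$, then
\begin{equation}\label{eq:division}
 \|\rem U\|_1\le C(k+1)^\nu\|U\|_1,\qquad
 |U-\rem U|\le C(k+1)^\nu\|U\|_1\,|p| .
\end{equation}
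Indeed, for $|\zeta|=1$ the map $U\mapsto(U-U(\zeta))/(z-\zeta)$ keeps the
exponents in $[-k,k]$ and multiplies $\|U\|_1$ by at most $k$. Applying it
once for each root gives \eqref{eq:division}.

For a cosine polynomial $F$, let $\cost(F)\in[0,\infty]$ be the infimum of
the numbers $\lambda\ge0$ for which there is a cosine polynomial $F_0$ of
degree at most $2\nu+1$ with
\[
 F-F_0\in\mathcal C_K\qquad\text{and}\qquad F-F_0\le\lambda p^2 .
\]
The cost is subadditive and positively homogeneous. It vanishes on cosine
polynomials of degree at most $2\nu+1$.

\emph{Step 3: the frequencies in $\Lambda'$.} Let $\kappa(k)$ be the
largest cost of $\pm T_{k+i}$ over both signs and all integers
$|i|\le2\nu$. Then $\kappa(0)=\kappa(1)=0$. We claim that
\begin{equation}\label{eq:recursion}
 \kappa(j+k)\le C(j+k+2)^{2\nu}\bigl(1+\kappa(j)+\kappa(k)\bigr)
 \qquad(j,k\in\Lambda).
\end{equation}
Write $i=i_1+i_2$ with $|i_1|,|i_2|\le\nu$, and let
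$U=z^{j+i_1}\pm z^{-k-i_2}$. Then $U-\rem U$ lies in the span of the first
list, and
\[
 |U-\rem U|^2=\pm2T_{j+k+i}+W,
\]
where every frequency of $W$ is within $2\nu$ of $j$, $k$ or $0$. By
\eqref{eq:division}, both $\|W\|_1$ and the cost of the left-hand side are
at most $C(j+k+2)^{2\nu}$. Also
$\cost(-W)\le\|W\|_1(\kappa(j)+\kappa(k))$. This proves
\eqref{eq:recursion}.

Every $k\in\Lambda$ with $k\ge2$ has the form $jK^a$ with $2\le j\le K$. It
is the sum of $\lceil j/2\rceil K^a$ and $\lfloor j/2\rfloor K^a$, which
lie in $\Lambda$ and are at most $2k/3$. Every element of $\Lambda'$ is a
sum of two elements of $\Lambda$. Thus a recursion of depth $O(\ln(k+2))$
in \eqref{eq:recursion} gives
\begin{equation}\label{eq:kappa}
 \kappa(k)\le\exp\bigl(C\ln^2(k+2)\bigr)\qquad(k\in\Lambda'),
\end{equation}
with $C$ independent of $K$, $n_1$ and $p$.

\emph{Step 4: the remaining frequencies.} For a basis function, the part of
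its truncated series with frequencies at least $K^2$ is
$F_1=\sum_j\Re(z^{jK^2}Y_j)$. By \eqref{eq:Z},
\[
 \sum_{j=1}^{K^2}|Z_j-\rem Z_j|^2=\pm2F_1+W .
\]
Here $W$ collects the terms $\eta^{-2}|Y_j|^2$, $\eta^2$, $|\rem Z_j|^2$
and $-2\Re(Z_j\overline{\rem Z_j})$. All its frequencies are therefore
within $\nu$ of $\Lambda'$. The left-hand side lies in $\mathcal C_K$ by
\eqref{eq:vector}. By \eqref{eq:division}, its cost and $\|W\|_1$ are at
most $C\eta^2K^{C}$. Hence \eqref{eq:kappa} gives
\[
 \cost(\pm F_1)\le C\exp(-\gamma K^2+C\ln^2K).
\]

\emph{Step 5: conclusion.} Let $F$ be the part of $g^{[K]}$ with
frequencies greater than $n_1$, and suppose $K^2>n_1$. Since $|g|_*=1$,
Steps 3 and 4 give
\[
 \cost(F)\le C\sum_{k>n_1}e^{-\gamma k+C\ln^2(k+2)}
 +Ce^{-\gamma K^2+C\ln^2K}.
\]
Fix $n_1$ so that the first term is less than $c_1/2$. The second is less
than $c_1/2$ for all large $K$. Neither choice depends on $g$. There is
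then an $F_0$ of degree at most $2\nu+1$ with $F-F_0\in\mathcal C_K$ and
$F-F_0\le c_1p^2$. The cosine polynomial
\[
 g^{[K]}+\epsilon_K-(F-F_0)
\]
has degree at most $n_1$ and is at least $g-c_1p^2\ge0$. It lies in
$\mathcal C_K$ by (F1). Hence so does $g^{[K]}+\epsilon_K$.
\end{proof}

\subsection{Enclosures near a sampling instant}\label{sec:singular}

We next treat sums $\sum_{k=1}^da_k\tau^{\lambda_k}$ with fixed real
exponents $0=\lambda_1<\dots<\lambda_d$, where $d\ge2$. Write
$\tau=e^{-r-v}$ with an integer $r\ge0$ and $v\in[0,1]$. For each $r$ the
sum is analytic in $v$. However, accuracy $e^{-cK^4}$ involves about $K^4$
values of $r$, so we cannot afford even one inequality for each.

For $a\ne0$ define the envelope
\[
 E(s)=\max_k|a_k|e^{-\lambda_ks},\qquad s\in\R .
\]
The function $\ln E$ is convex and piecewise affine, with at most $d-1$
\emph{breakpoints}. Put $\delta=\min_k(\lambda_{k+1}-\lambda_k)$ and
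$w_*=e^{-\lambda_d}/2$. Fix $\Delta>0$ such that $\chi=e^{-\delta\Delta}$
satisfies $4d\chi\le w_*$. If $s$ is at distance at least $\Delta$ from all
breakpoints and $k$ attains the maximum in $E(s)$, then
\begin{equation}\label{eq:dominance}
 |a_j|e^{-\lambda_js}\le\chi E(s)\qquad(j\ne k).
\end{equation}
Indeed, for $a_j\neq0$ the logarithm of the ratio of the $k$th term to the
$j$th is affine, is nonnegative on $[s-\Delta,s+\Delta]$, and has slope at
least $\delta$ in absolute value.

For a tuple $P=(P_1,\dots,P_d)$ of polynomials on $[0,1]$, let
\[
 (SP)_k=e^{-\lambda_k}P_k,\qquad \Sigma P=\sum_kP_k .
\]
Call $P$ \emph{admissible} if $\Sigma S^rP\ge0$ for all integers $r\ge0$
and $P_k=a_kw_k$ for some numbers $a_k$ and functions $w_*\le w_k\le2$.
Admissibility is preserved by $S$ and by nonnegative scaling.

\begin{lemma}\label{lem:admissible}
There is an integer $n_3$, depending only on the exponents, with the
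following property. If $\sum_ka_k\tau^{\lambda_k}\ge0$ on $[0,1]$, there is
an admissible $P$ of degree at most $n_3$ such that
$0\le a_ke^{-\lambda_kv}-P_k(v)\le|a_k|$ for all $k$ and $v\in[0,1]$.
\end{lemma}

\begin{proof}
We may assume $a\ne0$. The functions
$f_r(v)=\sum_ka_ke^{-\lambda_k(r+v)}$ are nonnegative. By linear
independence of the exponentials, $\|f_r\|\ge cE(r)$.

Suppose $r$ is at distance at least $\Delta$ from all breakpoints. Then one
term of $f_r$ has modulus at least $2w_*E(r)$, and by \eqref{eq:dominance}
the moduli of the others sum to at most $w_*E(r)$. Hence
$f_r\ge w_*E(r)$. At most $(d-1)(2\Delta+1)$ values of $r$ remain. Apply
Lemma~\ref{lem:minorant} to each of the corresponding $f_r$, and multiply
the resulting polynomials. After multiplying by a power of $v$, we obtain
$p\in\mathcal P_{n'}$, with $n'$ independent of $a$, such that
\[
 f_r\ge c_2E(r)p^2\qquad\text{for all }r\ge0 ,
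\]
where $c_2>0$ is also independent of $a$.

Lemma~\ref{lem:onesided}, with $\eta=\min\{c_2/d,w_*\}$, gives polynomials
$P_k$ of bounded degree with
$0\le a_ke^{-\lambda_kv}-P_k\le\eta|a_k|p^2$. Then
$\Sigma S^rP\ge f_r-d\eta E(r)p^2\ge0$. If $a_k=0$, then $P_k=0$. Otherwise
$P_k/a_k$ is within $w_*$ of $e^{-\lambda_kv}\in[2w_*,1]$. So $P$ is
admissible.
\end{proof}

\begin{lemma}[Sharing constraints between scales]\label{lem:sharing}
For every integer $R\ge1$ there is a cone $\mathcal S_R$ of order
$O(R^{1/4})$ that contains all admissible tuples of degree at most $n_3$,
and whose elements satisfy $\Sigma S^rP\ge0$ for $r=0,\dots,R-1$.
\end{lemma}

\begin{proof}
All tuples in this proof have degree at most $n_3$. Call a cone
\emph{$L$-good} if it contains all admissible tuples and its elements
satisfy $\Sigma S^rP\ge0$ for $r=0,\dots,L-1$. The cone
$\{P:\Sigma P\ge0\}$ is $1$-good, and has bounded order by (F1). We show
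that, for every integer $J\ge2$, an $L$-good cone $\mathcal G$ of order $q$
yields a $JL$-good cone of order at most
\begin{equation}\label{eq:round}
 Cq\ln^2J+CJ\ln J ,
\end{equation}
with $C$ independent of $L$. Five applications with
$J=\max\{2,\lceil R^{1/5}\rceil\}$ then give order
$O(J\ln^{10}J)=O(R^{1/4})$.

\emph{Construction.} For each $k$, consider the tuples $V$ for which there
are $\beta_1,\dots,\beta_d\ge0$ with
\begin{equation}\label{eq:easy}
 V_k\ge\beta_k,\qquad V_j\ge-\beta_j\ \ (j\ne k),\qquad
 \beta_k\ge\sum_{j\ne k}\beta_je^{(\lambda_k-\lambda_j)s}\ \ (s=0,L).
\end{equation}
By convexity the last inequality holds for all $s\in[0,L]$, so
$\Sigma S^rV\ge0$ for $r=0,\dots,L$. Let $\mathcal D$ be the Minkowski sum
of these $d$ cones. Its order is bounded independently of $L$.

Put $\bar\lambda_k=(\lambda_k+\lambda_{k+1})/2$. For an integer $\mu\ge1$,
let $\mathcal G_\mu$ be the set of $P$ for which there are tuples
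$P^{i,k}\in\mathcal G$, with $0\le i<\mu$ and $1\le k<d$, such that
\begin{equation}\label{eq:share}
 S^{tL}P-\sum_{k=1}^{d-1}e^{-\bar\lambda_ktL}P^{\,t\bmod\mu,\,k}
 \in\mathcal D\qquad(t=0,\dots,J-1).
\end{equation}
Its elements satisfy $\Sigma S^rP\ge0$ for $0\le r<JL$, and its order is at
most $C(\mu q+J)$. Take the Minkowski sum of the $\mathcal G_\mu$ over
$\mu_0\le\mu\le\mu_0+C_1\ln J$, for constants $\mu_0,C_1$ chosen below. Its
order is bounded by \eqref{eq:round}. It remains to show that every nonzero
admissible $P$ lies in one of these $\mathcal G_\mu$.

\emph{Choice of $\mu$.} Let $E$ be the envelope of the numbers $a_k$
associated with $P$. Call $t\in\{0,\dots,J-1\}$ \emph{critical} if
$[tL,(t+1)L]$ is within distance $\Delta$ of a breakpoint. There are at
most $(d-1)(2\Delta+2)$ critical values. The product of their pairwise
distances is thus a positive integer not exceeding $J^C$. The least common
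multiple of $j\ge7$ consecutive positive integers is a multiple of
$\operatorname{lcm}(1,\dots,j)\ge2^j$ \cite{Nair}. So, for $C_1$ large
enough, some $\mu$ in our range does not divide the product. The critical
values are distinct modulo this $\mu$.

\emph{Choice of the tuples.} For a critical $t_0$, choose a breakpoint
$s_0$ within $\Delta$ of $[t_0L,(t_0+1)L]$. Let $-\lambda_{k_0}$ be the
slope of $\ln E$ just to the right of $s_0$. Then $k_0<d$. Put
$\bar\lambda=\bar\lambda_{k_0}$ and
\[
 P^{\,t_0\bmod\mu,\,k_0}=e^{\bar\lambda t_0L}S^{t_0L}P .
\]
This tuple is admissible, so it lies in $\mathcal G$. Set all unassigned
tuples to zero. For critical $t$, the left-hand side of \eqref{eq:share} is
then zero.

\emph{Noncritical values.} Let $t\ne t_0$ be congruent to a critical $t_0$
modulo $\mu$. The convex function $\ln E(s)+\bar\lambda s$ has its minimum
at $s_0$, and its slopes have absolute values in $[\delta/2,\lambda_d]$.
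For $s\in[0,L]$ we have $|t_0L+s-s_0|\le L+\Delta$ and
$|tL+s-s_0|\ge\mu L-L-\Delta$. Therefore
\begin{equation}\label{eq:leak}
 \frac{e^{-\bar\lambda(t-t_0)L}E(t_0L+s)}{E(tL+s)}
 \le\exp\Bigl(\lambda_d(L+\Delta)-\tfrac\delta2(\mu L-L-\Delta)\Bigr)
 \le\chi .
\end{equation}
The last inequality holds for all $L\ge1$ once $\mu_0$ is a large enough
constant.

Now let $t$ be any noncritical value, and let $V$ be the left-hand side of
\eqref{eq:share}. A single index $k$ attains the maximum in $E$ throughout
$[tL,(t+1)L]$. We have $a_k>0$, since otherwise \eqref{eq:dominance} would
give $\Sigma S^{tL}P\le(2d\chi-w_*)E(tL)<0$. The term subtracted in
\eqref{eq:share} is either zero or controlled by \eqref{eq:leak}. Hence,
for $s\in[0,L]$,
\[
 e^{-\lambda_ks}V_k\ge(w_*-2\chi)E(tL+s),\qquad
 e^{-\lambda_js}|V_j|\le4\chi E(tL+s)\quad(j\ne k).
\]
Since $4d\chi\le w_*$, condition \eqref{eq:easy} holds with
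$\beta_k=\min V_k$ and $\beta_j=\|V_j\|$. Thus $P\in\mathcal G_\mu$.
\end{proof}

\subsection{Tighter approximations}

We can now combine the analytic and the singular constructions.

\begin{theorem}[Conservatism estimate]\label{thm:gap}
Let $0<\alpha\le1$, and let $\psi:[0,1]\to\R^D$ have $\alpha$-analytic
components. There are $c,C,q_0>0$, depending only on $\psi$ and $\alpha$,
with the following property. For every $q\ge q_0$ there is an enclosure
$\K_q$ of $\psi$, of order at most $q$, that contains every $(y,\beta)$
with $\beta\ge M(y)+Ce^{-cq^4}\|y\|_1$. Thus
\[
 0\le\gap_{\K_q}(y)\le Ce^{-cq^4}\|y\|_1\qquad\text{for all }y\in\R^D .
\]
In particular, this holds for $\psi=\psi_{l,i}$, for all $A,B,H,h$ and
every fixed $l\ge0$ and $i$.
\end{theorem}

\begin{proof}
\emph{Separation.} Let $\mathcal V$ be spanned by $1$ and the components of
$\psi$. By decomposing the elements of a basis, fix linear maps $G_1,G_2$
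from $\mathcal V$ to analytic functions such that
\[
 f(\tau)=(G_1f)(\tau)+(G_2f)(\tau^\alpha),\qquad \|G_jf\|\le C_2\|f\| .
\]
Let $f\in\mathcal V$ be nonnegative. Lemma~\ref{lem:minorant} gives
$f\ge c_0\|f\|p^2$ with $p(\tau)=\prod_{j=1}^{n_0}(\tau-t_j)$. Put
\[
 \tilde p(\rho)=\prod_{j=1}^{n_0}(\rho-t_j^\alpha)^{\lceil1/\alpha\rceil}.
\]
Since $|\tau^\alpha-t^\alpha|\le|\tau-t|^\alpha\le1$, we have
$\tilde p(\tau^\alpha)^2\le p(\tau)^2$. Apply Lemma~\ref{lem:onesided},
with $\eta=c_0/(2C_2)$, to $(G_1f,p)$ and to $(G_2f,\tilde p)$. We obtain
polynomials $\pi_1,\pi_2$ of degree at most a constant $n_2\ge1$ such that
\begin{equation}\label{eq:separation}
 \pi_j\le G_jf,\qquad \|\pi_j\|\le C\|f\|,\qquad
 \pi_1(\tau)+\pi_2(\tau^\alpha)\ge0 .
\end{equation}

Let $\lambda_1<\dots<\lambda_d$ be the distinct numbers among $j$ and
$\alpha j$, for $j=0,\dots,n_2$. For any polynomials $\pi_1,\pi_2$ of
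degree at most $n_2$, write
\[
 \pi_1(\tau)+\pi_2(\tau^\alpha)=\sum_{k=1}^da_k\tau^{\lambda_k}.
\]
The $a_k$ are linear in $(\pi_1,\pi_2)$. We use Section~\ref{sec:singular}
with these exponents. We use Proposition~\ref{prop:analytic} with the space
$\mathcal W$ spanned by $G_1\mathcal V$, $G_2\mathcal V$, the functions
$v\mapsto e^{-\lambda_kv}$ and the polynomials of degree at most
$\max\{n_2,n_3\}$.

\emph{The enclosure.} Choose $C_\psi$ with
$\|\psi(\tau)-\psi(\tau')\|_\infty\le C_\psi|\tau-\tau'|^\alpha$ on
$[0,1]$. For a large integer $K$ put $R=K^4$. Let $\K$ be the set of
$(y,\beta)$ for which there are $\beta'\in\R$, $\omega\ge0$, polynomials
$\pi_1,\pi_2$ of degree at most $n_2$, and $P\in\mathcal S_R$ such that,
with $f=\beta'-\psi^\top y$,
\begin{subequations}
\begin{align}
 (G_jf-\pi_j,\ \omega)&\in\mathcal A_K &&(j=1,2),\label{eq:c1}\\
 (a_ke^{-\lambda_k(\cdot)}-P_k,\ \omega)&\in\mathcal A_K
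 &&(k=1,\dots,d),\label{eq:c2}\\
 \beta'+(d+2)\omega+C_\psi e^{-\alpha R}\|y\|_1&\le\beta.\label{eq:c3}
\end{align}
\end{subequations}
By Proposition~\ref{prop:analytic} and Lemma~\ref{lem:sharing}, $\K$ is a
cone of order at most $C_3K$ for a constant $C_3$.

\emph{Safety.} Let $(y,\beta)\in\K$. Write $\tau\in[e^{-R},1]$ as
$e^{-r-v}$, with $0\le r<R$ and $v\in[0,1]$. By \eqref{eq:c2},
\[
 \sum_ka_k\tau^{\lambda_k}\ge(\Sigma S^rP)(v)-d\omega\ge-d\omega .
\]
Then \eqref{eq:c1} gives $f(\tau)\ge-(d+2)\omega$. For $\tau<e^{-R}$ we
have $f(\tau)\ge f(e^{-R})-C_\psi e^{-\alpha R}\|y\|_1$. Hence
\eqref{eq:c3} implies $M(y)\le\beta$.

\emph{The gap.} Given $y$, take $\beta'=M(y)$. Then $f\ge0$ and
$\|f\|\le C\|y\|_1$. Choose $\pi_1,\pi_2$ by \eqref{eq:separation} and $P$
by Lemma~\ref{lem:admissible}. Then $P\in\mathcal S_R$. The $d+2$ functions
in \eqref{eq:c1} and \eqref{eq:c2} are nonnegative and have norm at most
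$C\|y\|_1$. These constraints therefore hold with
$\omega=Ce^{-\gamma K^4}\|y\|_1$. So $(y,\beta)\in\K$ whenever
\[
 \beta\ge M(y)+Ce^{-\min\{\gamma,\alpha\}K^4}\|y\|_1 .
\]
Take $K=\lfloor q/C_3\rfloor$. The last assertion of the theorem follows
from Proposition~\ref{prop:split}.
\end{proof}

The convexity argument of \cite[Thm.~2]{Sop} now gives a rate for the
feasible sets. Fix a horizon $N$ and write $w=(x_0,u_0,\dots,u_{N-1})$. Let
$\F$ be the set of $w$ with $M_{l,i}(z_l)\le b_i$ for all $l<N$ and all
$i$. Let $\F_q$ be the set of $w$ for which each $(z_l,b_i)$ lies in the
corresponding enclosure of Theorem~\ref{thm:gap}. Put
$\epsilon_q=Ce^{-cq^4}$, with constants valid for these finitely many
enclosures.

\begin{theorem}[Convergence of feasible sets]\label{thm:sets}
Suppose that $\bar w$ satisfies $M_{l,i}(\bar z_l)\le b_i-\sigma$ for all
$l<N$ and all $i$, where $\sigma>0$. Let $r\ge\|\bar w\|_1$, and let
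$q\ge q_0$ be such that $\theta=r\epsilon_q/\sigma\le1$. Then
$\F_q\subseteq\F$, and every $w\in\F$ with $\|w\|_1\le r$ satisfies
\[
 (1-\theta)w+\theta\bar w\in\F_q,\qquad
 \inf_{w'\in\F_q}\|w-w'\|_1\le\frac{2Cr^2}{\sigma}\,e^{-cq^4}.
\]
In particular, $\F_q\to\F$ in the Painlev\'e--Kuratowski sense.
\end{theorem}

\begin{proof}
The inclusion holds by the definition of an enclosure. The point
$w'=(1-\theta)w+\theta\bar w$ has norm at most $r$. By convexity of
$M_{l,i}$,
\[
 M_{l,i}(z_l')+\epsilon_q\|z_l'\|_1\le b_i-\theta\sigma+r\epsilon_q=b_i .
\]
So $w'\in\F_q$ by Theorem~\ref{thm:gap}, and $\|w-w'\|_1\le2r\theta$. Since
$r$ is arbitrary and $\F$ is closed, the sets converge.
\end{proof}

\begin{remark}[Input constraints and optimal values]
Suppose that $J_N$ is convex and that the exact problem has a minimizer
$w^*$. Suppose also that $\bar w$ has the same initial state and satisfies
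the input constraints. Take $r\ge\max\{\|w^*\|_1,\|\bar w\|_1\}$. Then
$(1-\theta)w^*+\theta\bar w$ is feasible for the tightened problem. The
optimal value therefore increases by at most
$\theta(J_N(\bar w)-J_N(w^*))=O(e^{-cq^4})$.
\end{remark}

\section{Optimality results}

\subsection{Tightness of the exponent}

An analytic curve is $\alpha$-analytic for every $\alpha$. The next theorem
therefore shows that the rate in Theorem~\ref{thm:gap} is the best possible
under its hypothesis, up to the constants. The curve is obtained by
counting. We do not claim that it arises from a fractional-order system.

\begin{theorem}[Lower bound]\label{thm:lower}
There are an analytic curve $\psi:[0,1]\to\R^2$ and a constant $C$ such
that, for every $q\ge1$, every enclosure $\K$ of $\psi$ of order at most
$q$ satisfies $\sup_{\|y\|_2=1}\gap_\K(y)\ge e^{-Cq^4}$.
\end{theorem}

\begin{proof}
\emph{A random curve.} Let $\xi_2,\xi_3,\dots$ be independent and uniform
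on $[0,1]$, and put
\[
 \phi(\theta)=1+\sum_{k\ge2}\xi_k10^{-k}\cos k\theta,\qquad
 y_\theta=(\cos\theta,\sin\theta).
\]
Then $\frac12<\phi<\frac32$, $|\phi'|<1$ and $\phi+\phi''>0$. So $\phi$ is
the support function of a planar convex body, whose boundary is the
analytic curve
\[
 \psi(\tau)=\phi(\theta)y_\theta+\phi'(\theta)y_{\theta+\pi/2},
 \qquad\theta=2\pi\tau .
\]
For this curve, $M(y_\theta)=\phi(\theta)$. Fix $q$, and put $L=C_0q^4$ and
$\epsilon=10^{-2L}$, where $C_0$ is a large integer. Call $\xi$
\emph{$q$-easy} if its curve has an enclosure of order at most $q$ with gap
at most $\epsilon$ on the unit circle.

\emph{Tests.} A test is a pair
$t=(\theta,\beta)\in(\epsilon\Z)^2\cap([0,2\pi]\times[0,2])$. There are at
most $C\epsilon^{-2}$ tests. A cone \emph{passes} $t$ if it contains
$(y_\theta,\beta')$ for some $\beta'\le\beta$. Its \emph{pattern} is the
set of tests it passes.

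Suppose that $\xi$ and $\tilde\xi$ are $q$-easy, with enclosures of the
same pattern. Then $|\phi-\tilde\phi|\le2\epsilon$ at the grid angles, and
so $|\phi-\tilde\phi|\le4\epsilon$ everywhere. Comparing Fourier
coefficients gives $|\xi_k-\tilde\xi_k|\le8\cdot10^{-L}$ for
$2\le k\le L$. Thus the $q$-easy sequences with a given pattern lie in a
box of probability at most $(8\cdot10^{-L})^{L-1}$.

\emph{The number of patterns.} The subspace $\mathcal L$ defining a cone of
order at most $q$ in $\R^3$ is the kernel of a square matrix $Q$ of size
$q^2+3$. The cone passes $t$ exactly when
\[
 F_t(Q,x)=\bigl\|Q\,(y_\theta,\ \beta-s^2,\
 \operatorname{vec}(VV^\top))\bigr\|_2^2
\]
vanishes at some $x=(V,s)\in\R^{q\times q}\times\R$. The polynomial $F_t$
has total degree at most $6$ in $(Q,x)$, and $x$ has $\ell=q^2+1$
coordinates. We eliminate $x$ by a standard deformation; compare
\cite{BPR}.

Choose one representative $Q$ for each pattern that occurs, and one zero
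$x$ for each test that it passes. Let $\varrho$ exceed $\sum_ix_i^8$ at all
these finitely many zeros. For $\eta>0$ put
\[
 \tilde F_t=F_t+\eta\Bigl(\sum_ix_i^8-\varrho\Bigr),\qquad
 m_t(Q)=\min_x\tilde F_t(Q,x).
\]
The minimum is attained and is continuous in $Q$. At a representative,
$m_t<0$ if $t$ is passed. If $t$ is failed, then $F_t$ has a positive
minimum on the compact set $\sum_ix_i^8\le\varrho$. We can therefore fix
$\eta$ so small that $m_t>0$ for every representative and every test it
fails.

At a minimizer, $8\eta x_i^7=-\partial F_t/\partial x_i$ for each $i$, and
the right-hand side has total degree at most $5$. Let $\mathbf m(x)$ be the
vector of the $7^\ell$ monomials in $x$ with all exponents at most $6$.
Repeated substitution of these relations gives
\[
 \tilde F_t\,\mathbf m(x)=\Xi_t(Q)\,\mathbf m(x)
\]
at every minimizer, where $\Xi_t$ is a matrix of polynomials in $Q$ of
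degree at most $6\ell+8$. Since $\mathbf m(x)\ne0$, the number $m_t(Q)$ is
an eigenvalue of $\Xi_t(Q)$.

Choose a real $\lambda$ such that, for all tests and all representatives,
$|\lambda|<|m_t(Q)|$ and $\lambda$ is not an eigenvalue of $\Xi_t(Q)$. The
signs of all $m_t-\lambda$ are constant on each connected component of
\[
 \Bigl\{Q:\ \prod_t\det(\Xi_t(Q)-\lambda I)\ne0\Bigr\}.
\]
So the representatives lie in distinct components. The product has degree
at most $C\epsilon^{-2}7^\ell(6\ell+8)\le e^{CL}$, and $Q$ has at most
$16q^4$ entries. By (F3) there are at most $\exp(Cq^4L)$ patterns, with $C$
independent of $C_0$.

\emph{Conclusion.} For $C_0$ large enough, the $q$-easy sequences lie in a
set of probability at most
\[
 \exp(CL^2/C_0)\,(8\cdot10^{-L})^{L-1}\le e^{-L^2}.
\]
The sum of these bounds over $q\ge1$ is less than one. Hence some $\xi$ is
not $q$-easy for any $q$.
\end{proof}

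\subsection{Polyhedral enclosures}

Call an enclosure \emph{polyhedral of size $q$} if it is a projection of a
cone defined by linear equations and $q$ linear inequalities. The usual
count of faces, as in \cite{BTN}, shows that such enclosures converge at
most exponentially, already for the simplest fractional system.

\begin{proposition}\label{prop:lp}
Consider the scalar system $\mathrm D^\alpha x=u$ with $0<\alpha<1$, $h=1$,
$H=1$ and $l=1$. There is $c>0$ such that every polyhedral enclosure $\K$
of size $q$ satisfies $\sup_{\|y\|_1\le2}\gap_\K(y)\ge c\,4^{-q}$.
\end{proposition}

\begin{proof}
Take $y(s)=(x_0,u_0,u_1)=(0,-1,s-1)$, with $s$ in a nondegenerate compact
interval $I\subset(0,2^{\alpha-1})$. By \eqref{eq:solution},
\[
 \Gamma(1+\alpha)\,x(1+\tau)=s\tau^\alpha-(1+\tau)^\alpha .
\]
The unique maximizer $\tau(s)\in(0,1)$ solves
$(\tau/(1+\tau))^{1-\alpha}=s$, so $\tau'(s)>0$. The derivative of
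$M(y(s))$ is $\tau(s)^\alpha/\Gamma(1+\alpha)$. Its second derivative is
therefore at least some $c'>0$ on $I$.

If the gap is finite on $y(I)$, then $\inf\{\beta:(y(s),\beta)\in\K\}$ is
piecewise affine in $s$. Its pieces come from distinct faces of a
polyhedron with $q$ inequalities, so there are at most $2^q$ of them. One
piece has length at least $2^{-q}|I|$. On it, any affine function differs
from $M(y(s))$ by at least $c'4^{-q}|I|^2/16$ at an endpoint or at the
midpoint.
\end{proof}

\subsection{Computational complexity}

For a fixed system and horizon, Theorem~\ref{thm:gap} reaches accuracy
$\epsilon$ with matrices of order $O(\ln^{1/4}(1/\epsilon))$. The
formulation then has $O(\ln^{1/2}(1/\epsilon))$ scalar variables. After
redundant equations are removed, it is specified by $O(\ln(1/\epsilon))$
real coefficients. The estimate of \cite{Sop} calls for a number of
inequalities of order $\epsilon^{-\max\{1,1/(2\alpha)\}}$.

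This comparison is asymptotic and concerns size. Our constants depend on
$l$, and Lemma~\ref{lem:minorant} does not make them explicit. They affect
tightness only: the enclosure is safe for any choice of the degrees and
moduli, provided the truncation bound $\epsilon_K$ and the H\"older
constant $C_\psi$ are valid. We have not implemented the construction, and
make no claim about its conditioning or solve times.

\section{Conclusions}

On each fixed sampling interval, a linear state constraint of a linear
fractional-order system can be enforced by a linear matrix inequality of
order $q$ with conservatism $O(\exp(-cq^4))$, for every $\alpha\in(0,1]$.
The singularity at the sampling instant does not change the exponent, which
is optimal in the worst case even for analytic curves. Polyhedral
enclosures cannot converge super-exponentially in general.

Two questions remain open. One is how the constants grow with the horizon.
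The other is whether the special structure of Mittag-Leffler functions
permits a still faster rate.

\end{document}
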